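# A Short Proof of the Non-uniform Concentration Inequality for Randomized Orthogonal Array Sampling of a Non-degenerate Integrand

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $W$ be the standardized estimator of $\int_{[0,1]^3}f(x)\,dx$ given by a randomized orthogonal array of strength two with $q^2$ points. We give a short, self-contained proof of the inequality of Laipaporn and Neammanee,
$$P(z\le W\le z+\lambda)\le \frac{C\lambda+O(q^{-1/2})}{1+z}\qquad(z,\lambda\ge0),$$
when $f$ has a finite fourth moment and is not a sum of functions of two variables. Some non-degeneracy is implicit in the original proof, and an example shows that the inequality is false without it. The result follows from a bound with an explicit kurtosis factor, which needs only a finite fourth moment and an estimator of positive variance.

**Keywords :** Orthogonal array sampling designs, concentration inequality, random signs.

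**2020 Mathematics Subject Classification :** 60E15, 62D05, 62E20.

## 1 Introduction and Main Result

Let $X$ be uniformly distributed on $[0,1]^3$, and suppose that $\mu=E(f\circ X)$ is to be estimated from a limited number of values of $f$. Stratifying the sample can reduce the error. Latin hypercube sampling (McKay, Conover and Beckman (1979)) stratifies each coordinate, and the orthogonal array designs of Owen (1992) and Tang (1993) stratify several coordinates jointly.

Write $[q]=\{0,\dots,q-1\}$, where $q\ge2$, and call the elements of $[q]^3$ *cells*. We identify an array in $OA(q^2,3,q,2)$ with its set of rows. This is a set $A$ of $q^2$ cells whose projection on any two coordinates is a bijection onto $[q]^2$. The design studied by Loh (1996) uses the following mutually independent variables:

(a) uniform random permutations $\pi_1,\pi_2,\pi_3$ of $[q]$;

(b) for each cell $c$, a point $X(c)$ uniform on the cube $Q_c=(c+[0,1)^3)/q$.

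With $\pi a=(\pi_1(a_1),\pi_2(a_2),\pi_3(a_3))$, put
$$\hat\mu=\frac1{q^2}\sum_{a\in A}f(X(\pi a)),\qquad \sigma^2=\operatorname{Var}\hat\mu,\qquad W=\frac{\hat\mu-\mu}{\sigma}.$$
We assume throughout that $\sigma>0$. Then $EW=0$ and $EW^2=1$.

Loh (1996) bounded the error in the normal approximation of $W$. Non-uniform error bounds appear in Rerkruthairat (2010), under a sixth moment, and in Rerkruthairat and Thongtha (2016). Our subject is the main result of Laipaporn and Neammanee (2006) [7, Theorem 1.2]. It asserts that if $E(f\circ X)^4<\infty$, then
$$P(z\le W\le z+\lambda)\le\frac{C\lambda}{1+z}+\frac1{1+z}\,O\Big(\frac1{\sqrt q}\Big),\qquad z,\lambda\ge0. \tag{1.1}$$

As printed, this statement lacks a non-degeneracy hypothesis, and it is false without one (Remark 3.2). To state the usual hypothesis, let $M_j$ denote integration over the $j$th variable, and set
$$H=(1-M_1)(1-M_2)(1-M_3),\qquad f_{\rm rem}=Hf.$$
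The operator $H$ is an orthogonal projection on $L^2([0,1]^3)$. Its kernel consists of the sums of functions of two variables. The condition $\|f_{\rm rem}\|_2>0$ is the one imposed, for example, in Loh (2008) [9, Theorem 2].

**Theorem 1.1** *(A non-uniform concentration inequality) Suppose that $E(f\circ X)^4<\infty$ and $\|f_{\rm rem}\|_2>0$. Then, for all $z,\lambda\ge0$,*
$$P(z\le W\le z+\lambda)\le\frac{C\lambda}{1+z}+\frac{C}{(1+z)\sqrt q}\cdot\frac{\|f\|_4^2}{\|f_{\rm rem}\|_2^2},$$
*where $C$ is an absolute constant.*

We deduce this from a bound that also allows $f_{\rm rem}=0$. Let $f_q$ be the step function obtained by averaging $f$ over each cube $Q_c$, and put
$$g=f-(1-H)f_q,\qquad \kappa=\kappa_q=\frac{\|g\|_4^2}{\|g\|_2^2}\ge1 .$$
By (2.1) below, $\sigma>0$ implies $\|g\|_2>0$.

**Theorem 1.2** *Suppose that $E(f\circ X)^4<\infty$ and $\sigma>0$. Then, for all $z,\lambda\ge0$,*
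$$P(z\le W\le z+\lambda)\le\frac{C}{1+z}\Big(\lambda+\frac{\kappa}{\sqrt q}\Big),$$
*where $C$ is an absolute constant.*

Theorem 1.1 follows at once. The operator $1-H$ is a signed sum of seven averaging operators, so $\|g\|_4\le8\|f\|_4$. Also $Hg=Hf$, so $\|g\|_2\ge\|f_{\rm rem}\|_2$. Hence $\kappa\le64\|f\|_4^2/\|f_{\rm rem}\|_2^2$.

The proof in [7] relies on a moment estimate equivalent to $\kappa_q=O(1)$ (Remark 3.1). Theorem 1.2 therefore gives (1.1) for every $f$ to which that proof applies.

The argument in [7] truncates the summands and uses an exchangeable pair with a remainder term. It then bounds the variance of a non-polynomial statistic by means of a second exchangeable pair and seven cases. The general concentration lemma of Chen and Fang (2015) [1, Lemma 2.1] calls for a variance bound of the same kind. We avoid these steps by fixing $\lfloor q/2\rfloor$ disjoint transpositions and applying each with probability $1/2$. Conditionally, the estimator becomes a sum with independent signs. Only second and fourth moments of its coefficients are needed, and one cancellation lemma supplies them all.

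The ingredients have earlier sources. The centering $g$ and the exchange of two symbols in one coordinate come from Loh (1996). Randomizing by disjoint transpositions is a known device in anti-concentration; see, for instance, Hunter, Pohoata and Zhu (2026) [6, proof of Lemma 2.5]. The cancellation in Lemma 2.1 is of the kind used in the moment method of Hoeffding (1951); He and Qian (2014) apply the moment method to orthogonal arrays. Lemma 2.3 is Stein's concentration argument, as in Ho and Chen (1978) and Chen and Shao (2001), specialized to random signs. No result from these papers is assumed.

Section 2 contains three lemmas, and Section 3 combines them.

## 2 Auxiliary Results

In this section $q\ge5$. The letter $C$ and the constants implied by $O(\cdot)$ are absolute, and may change from line to line.

The function $f-g$ is a sum of step functions, each depending on at most two coordinates of the cell. Since $\pi A$ is again an orthogonal array, the design integrates these functions exactly. As $\int g=0$, we obtain
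$$\hat\mu-\mu=\frac1{q^2}\sum_{a\in A}g(X(\pi a)). \tag{2.1}$$
For cells $b$ and $c$, define
$$Y(c)=\frac{g(X(c))}{\|g\|_2},\qquad m(c)=EY(c),\qquad Y_b=Y(\pi b).$$
The variables $Y(c)$ are independent of each other and of $\pi$. Because $X(\pi b)$ is uniform on $[0,1]^3$, we have $EY_b^2=1$ and $EY_b^4=\kappa^2$. By (2.1),
$$W=\frac1s\sum_{a\in A}Y_a,\qquad\text{where}\quad s=\Big\|\sum_{a\in A}Y_a\Big\|_2=\frac{q^2\sigma}{\|g\|_2}.$$
Moreover, $m(c)$ is the value of $Hf_q/\|g\|_2$ on $Q_c$. Since $M_jH=0$,
$$\sum_{c_j=0}^{q-1}m(c_1,c_2,c_3)=0\qquad(j=1,2,3). \tag{2.2}$$

In a list of cells $b^1,\dots,b^p$, call the position $(t,j)$ a *singleton* if $b^t_j\ne b^u_j$ for all $u\ne t$.

**Lemma 2.1** *Let $p\in\{2,4\}$. If $b^1,\dots,b^p$ has at least $\ell$ singletons, then*
$$|E\,Y_{b^1}\cdots Y_{b^p}|\le Cq^{-\ell/2}\,EY_{b^1}^p .$$

**Proof.** We prove the bound for all products $\prod_tZ_t(\pi b^t)$ in which each $Z_t$ is $Y$ or $m$, by induction on $\ell$. For $\ell\le0$ it follows from the inequalities of Hölder and Jensen.

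Let $\ell\ge1$, and relabel so that $(1,j)$ is a singleton. Then $b^1$ differs from the other cells. Given $\pi$, the first factor is therefore independent of the others, and we may take $Z_1=m$.

Put $S=\{b^u_j:u\ne1\}$. Condition on the array $Y$, on the restriction of $\pi_j$ to $S$, and on the other two permutations. This fixes every factor but the first, and leaves $\pi_j(b^1_j)$ uniform on $[q]\setminus\pi_j(S)$. By (2.2), the conditional mean of $m(\pi b^1)$ is
$$-\frac1{q-|S|}\sum_{v\in S}m(\pi b^{1,v}),$$
where $b^{1,v}$ is $b^1$ with its $j$th coordinate changed to $v$.

Replacing $b^1$ by $b^{1,v}$ destroys at most two singletons, and $|S|/(q-|S|)\le C/q$. So the bound for $\ell-2$ gives the bound for $\ell$. Since $\ell\le12$, the constant remains absolute. □

For $1\le r\le\lfloor q/2\rfloor$, let $\tau_r$ act on cells by exchanging the symbols $2r-2$ and $2r-1$ in the first coordinate. Put
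$$A_r=\{a\in A:a_1\in\{2r-2,2r-1\}\},\qquad D_r=\sum_{a\in A_r}(Y_a-Y_{\tau_ra}).$$
The last two coordinates of a row of $A$ determine the first, so $A_r$ and $\tau_rA_r$ are disjoint. Thus $D_r=\sum_{b\in B_r}\pm Y_b$, where $B_r=A_r\cup\tau_rA_r$ has $4q$ cells. The definition of an orthogonal array also gives two facts.

(B1) Each symbol is the second coordinate of exactly four cells of $B_r$, and the third coordinate of exactly four.

(B2) If $r\ne r'$, a cell of $B_r$ and a cell of $B_{r'}$ differ in the first coordinate and in at least one other.

**Lemma 2.2**

(i) *$s^2=q^2+O(q)$ and $ED_r^2=4q+O(1)$.*

(ii) *$ED_r^4\le C\kappa^2q^2$, and $ED_r^2D_{r'}^2\le16q^2+C\kappa^2q$ for $r\ne r'$.*

**Proof.** (i) Two cells $b,b'$ that differ in $h$ coordinates have $2h$ singletons, so $|EY_bY_{b'}|\le Cq^{-h}$ by Lemma 2.1. For a fixed cell of $A$, there are $3(q-1)$ other cells of $A$ with $h=2$, and the rest have $h=3$. For a fixed cell of $B_r$, at most six other cells of $B_r$ have $h=1$, by (B1), and the rest have $h\ge2$. On expanding either square, each cell therefore contributes $1+O(1/q)$.

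(ii) Allowing $r=r'$ for now, expand $ED_r^2D_{r'}^2$ into terms $\pm EY_{b^1}Y_{b^2}Y_{b^3}Y_{b^4}$ with $b^1,b^2\in B_r$ and $b^3,b^4\in B_{r'}$. For each term, form a graph on $\{1,2,3,4\}$ by joining $t$ and $u$ when $b^t$ and $b^u$ agree in the second or third coordinate.

There are $O(q^k)$ terms whose graph has $k$ components. Indeed, one cell in each component can be chosen in $4q$ ways. By (B1), each further cell, taken along a spanning tree, can be chosen in at most eight ways.

An isolated vertex supplies at least two singletons. There are two isolated vertices if $k=3$, and four if $k=4$. By Lemma 2.1, the terms with $k=1,2,3,4$ contribute in absolute value at most $C\kappa^2$ times
$$q,\qquad q^2,\qquad q^3q^{-2},\qquad q^4q^{-4},$$
respectively. Taking $r=r'$ proves the first bound.

Now let $r\ne r'$. The terms with $k\ne2$, together with those having $k=2$ and at least two singletons, contribute $O(\kappa^2q)$. Consider any remaining term. Its graph has no isolated vertex, so its components are two pairs. The cells of a pair agree in both of the last two coordinates, since a disagreement would give two singletons. By (B2), the pairs are $\{1,2\}$ and $\{3,4\}$. Again by (B2), a disagreement within a pair in the first coordinate would also give two singletons. Hence $b^1=b^2=b$ and $b^3=b^4=b'$, where $b$ and $b'$ differ in every coordinate.

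There are at most $16q^2$ such terms. For each, $(\pi b,\pi b')$ is uniform on a set of $q^3(q-1)^3$ pairs of distinct cells, so
$$EY_b^2Y_{b'}^2\le\frac{\big(\sum_cEY(c)^2\big)^2}{q^3(q-1)^3}=\Big(\frac q{q-1}\Big)^3=1+O(1/q).$$
This proves the second bound. □

**Lemma 2.3** *Let $T=w+\sum_r\varepsilon_rd_r$ be a finite sum, where $w$ and the $d_r$ are real numbers and the $\varepsilon_r$ are independent uniform signs. Put*
$$V=\sum_rd_r^2,\qquad\delta=\Big(8\sum_rd_r^4\Big)^{1/2}.$$
*If $V\ge1/4$, then for all real $z$ and all $\lambda\ge0$,*
$$P(z\le T\le z+\lambda)\le4(\lambda+4\delta)\,P(T+2\delta\ge z)^{1/2}.$$

**Proof.** Let $\varphi(x)=\min\{(x-z+2\delta)_+,\ \lambda+4\delta\}$. Reversing the sign $\varepsilon_r$ shows that
$$E\,\varepsilon_rd_r\varphi(T)=\tfrac12E\,\varepsilon_rd_r\big[\varphi(T)-\varphi(T-2\varepsilon_rd_r)\big].$$
The variable inside the expectation on the right is non-negative, because $\varphi$ is non-decreasing. It equals $2d_r^2$ when $z\le T\le z+\lambda$ and $|d_r|\le\delta$. Also,
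$$\sum_{|d_r|>\delta}d_r^2\le\delta^{-2}\sum_rd_r^4=\frac18\le\frac V2 .$$
Summing over $r$ and applying the Cauchy–Schwarz inequality, we get
$$\frac V2\,P(z\le T\le z+\lambda)\le E(T-w)\varphi(T)\le\sqrt V\,(\lambda+4\delta)\,P(T+2\delta\ge z)^{1/2}.$$
Since $2/\sqrt V\le4$, the lemma follows. □

## 3 Proof of Theorem 1.2

**Proof.** Let $q_0$ be a large absolute constant. Markov's inequality gives $P(W\ge z)\le E|1+W|/(1+z)\le2/(1+z)$, which settles the case $q<q_0\kappa^2$. We may thus assume that $q\ge q_0\kappa^2\ge q_0$.

Put $d_r=D_r/(2s)$, and define the random variables $V$ and $\delta$ as in Lemma 2.3. Summing the estimates of Lemma 2.2 over $r,r'\le\lfloor q/2\rfloor$ gives
$$EV=\frac12+O\Big(\frac1q\Big),\qquad EV^2\le\frac14+\frac{C\kappa^2}q,\qquad E\delta^2\le\frac{C\kappa^2}q. \tag{3.1}$$
Consequently
$$P(V<1/4)\le16\,E(V-\tfrac12)^2\le\frac{C\kappa^2}q. \tag{3.2}$$

Let $\mathcal F$ be the $\sigma$-algebra generated by $\pi$ and the points $X(c)$. Take independent uniform signs $\varepsilon_r$, independent of $\mathcal F$, and replace $\pi$ by $\pi\circ\prod_{r:\varepsilon_r=-1}\tau_r$. This preserves the joint law of the permutations and the points, and it turns $W$ into
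$$T=\Big(W-\sum_rd_r\Big)+\sum_r\varepsilon_rd_r .$$
Hence $T$ has the same law as $W$.

Apply Lemma 2.3 conditionally on $\mathcal F$, on the event $\{V\ge1/4\}$. Using the Cauchy–Schwarz inequality on both resulting terms, we obtain
$$
\begin{aligned}
P(z\le W\le z+\lambda)
&\le4E\Big[(\lambda+4\delta)\,P(T+2\delta\ge z\mid\mathcal F)^{1/2}\Big]+P(V<\tfrac14,\ T\ge z)\\
&\le\Big(4\lambda+16\|\delta\|_2+P(V<\tfrac14)^{1/2}\Big)\,P(T+2\delta\ge z)^{1/2}.
\end{aligned}
$$
By (3.1) and (3.2), the first factor is at most $C(\lambda+\kappa/\sqrt q)$. By Markov's inequality, (3.1) and $\kappa^2\le q$, the second is at most
$$\frac{\|1+T+2\delta\|_2}{1+z}\le\frac{2+2\|\delta\|_2}{1+z}\le\frac C{1+z}.$$
This proves Theorem 1.2, and with it Theorem 1.1. □

The two remarks below concern the hypotheses and are not used in the proof.

**Remark 3.1** The array denoted by $Y$ in [7] is $Y(c)/s$ in our notation. The case $r=4$ of [7, Lemma 2.2(ii)], which is used repeatedly there, reads
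$$\sum_cE\big(Y(c)/s\big)^4=O(1/q),$$
with a constant depending on $f$. The left side equals $q^3\kappa_q^2/s^4$, which is asymptotic to $\kappa_q^2/q$ by our Lemma 2.2(i). So that estimate holds exactly when $\kappa_q$ is bounded, and in that case Theorem 1.2 yields (1.1).

**Remark 3.2** The conditions $E(f\circ X)^4<\infty$ and $\sigma>0$ alone do not imply (1.1). Let $f$ be the indicator of $\{x_1>\alpha\}$, where $\alpha\in(0,1)$ is irrational. The continued fraction convergents $p/q$ lying below $\alpha$ give infinitely many $q\ge2$ with $\theta=q\alpha-p\in(0,1/q)$.

For such $q$, each slab $i/q\le x_1<(i+1)/q$ contains exactly $q$ sample points. Therefore $q^2\hat\mu=q^2-pq-K$, where $K$ is binomial with parameters $q$ and $\theta$. In particular $\sigma>0$. With $z_q=(q\theta/(1-\theta))^{1/2}\in(0,\sqrt2)$, we have
$$P(W=z_q)=P(K=0)=(1-\theta)^q\ge\frac14 .$$
For every $\lambda>0$, some fixed interval $[z,z+\lambda]$ with $z\ge0$ contains $z_q$ for infinitely many $q$. When $C\lambda<1/4$, this contradicts (1.1).
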